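# A LOWER BOUND OVER ALL LOSSES FOR PENALIZED ROBUST REGRESSION, SHARP FOR LOG-CONCAVE ERRORS

Claude

*Autonomous unpublished manuscript*

We ask how far the worst-case mean square error (MSE) of $l_1$-penalized robust regression can be reduced by changing the loss. The design is i.i.d. Gaussian, $n/p\to\delta<1$, and the signal has sparsity rate at most $\epsilon$. The errors are i.i.d., with a density that is positive and continuous on an open interval and zero elsewhere. We prove a lower bound for global minimizers that holds for every deterministic loss function of the residual vector, with no convexity, separability or continuity assumed. The $l_1$ norm may also be replaced by any lower semicontinuous convex penalty that is invariant under signed permutations and vanishes only at zero. The bound is $\delta\sigma_\star^2$, where $\sigma_\star$ is the smallest root of $\sigma^2I(\sigma)=\delta_c(\epsilon)/\delta$. Here $\delta_c$ is the Donoho–Tanner curve and $I(\sigma)$ is the Fisher information of the error law convolved with $N(0,\sigma^2)$. For $\delta\le\delta_c(\epsilon)$ the bound is infinite. For $\delta>\delta_c(\epsilon)$ and log-concave errors, an explicit $l_1$-penalized rank estimator attains it. In particular, for normal errors no estimator in this class has smaller worst-case MSE than LASSO.

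*Key words and phrases.* Fisher information, minimax, nonconvex loss, phase transition, rank regression.

## 1. Introduction.

1.1. *Motivation.* We observe

$$\mathbf y=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon, \tag{1.1}$$

where $\mathbf X\in\mathbb R^{n\times p}$ is Gaussian, $n/p\to\delta$, and $\boldsymbol\beta_0$ has sparsity rate at most $\epsilon$. For centered errors of variance $\sigma_0^2$, the worst-case MSE of the best-tuned LASSO is [2, 6]

$$M_{\rm LASSO}(\delta,\epsilon)=\frac{\sigma_0^2\,\delta_c(\epsilon)}{1-\delta_c(\epsilon)/\delta} \tag{1.2}$$

above the Donoho–Tanner curve $\delta=\delta_c(\epsilon)$, and it is infinite below that curve.

Huang [10] replaced the square loss by the least absolute deviation (LAD) and Huber losses. He found that the boundary stays in place, while the risk above it changes. His comparison also shows that likelihood is a poor guide: for Laplace errors and small $\delta$, LASSO does better than $l_1$-LAD.

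This raises the question of what the best loss could achieve. Robust statistics offers many candidates that are not convex, such as Tukey's biweight. Others, such as trimmed sums of squares and S-scales, are not even sums over observations. The state evolution analysis of [10] does not describe the global minimizers of such objectives, and no general formula for their risk is available to optimize.

We obtain a lower bound without computing any of these risks. It covers all losses of the residual vector and a large class of symmetric convex penalties (Theorem 2.1). For log-concave errors we construct an estimator that attains it (Theorem 3.1). Thus, under the assumptions of Section 2.1, the limits of changing the loss are as follows.

- The phase boundary cannot be lowered.
- For normal errors, (1.2) cannot be improved.
- For Laplace errors, the best risk is known exactly and is at least half of (1.2).
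- For errors of finite variance, any relative gain over (1.2) vanishes as $\delta\downarrow\delta_c(\epsilon)$.

1.2. *Related work.* Bean et al. [3] found the best convex separable loss for unpenalized regression with log-concave errors. Its risk solves $\sigma^2I(\sigma)=p/n$. Related information bounds for convex losses appear in [1, 7, 17] and in Appendix B of [10]. These works make our equation a natural guess. Their arguments start from fixed-point equations for the estimator, which for convex problems are available in considerable generality [19].

Celentano and Montanari [5] gave a lower bound over symmetric convex penalties satisfying a width condition; see [18] for rotationally invariant designs. Their bound is specific to each signal distribution, and in that respect is finer than ours, but the loss is least squares.

For nonconvex objectives, Vilucchio et al. [22] prove the replica formula under weak convexity and a stability condition. Montanari and Saeed [15] study regimes in which the landscape trivializes. Liu et al. [14] track an algorithm whose fixed points are stationary points. These works concern separable losses with regularity assumptions. To our knowledge, no sharp bound for global minimizers over all losses was known, even for normal errors and the $l_1$ penalty.

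Rank losses go back to Jaeckel [11], and the rank LASSO with Wilcoxon scores is studied in [23]. The classically efficient scores are those of the error density; see [21] for a recent treatment. We use the scores of a Gaussian convolution of that density.

## 2. A lower bound for arbitrary losses.

2.1. *Penalized estimators.* Consider

$$\hat{\boldsymbol\beta}\in\operatorname*{argmin}_{\boldsymbol\beta\in\mathbb R^p}\{L_n(\mathbf y-\mathbf X\boldsymbol\beta)+J_n(\boldsymbol\beta)\}. \tag{2.1}$$

The loss $L_n:\mathbb R^n\to(-\infty,\infty]$ is any Borel function. The penalty $J_n:\mathbb R^p\to[0,\infty]$ is convex, lower semicontinuous, invariant under permutations and sign changes of the coordinates, and zero exactly at the origin. Both are deterministic. They may depend on $n$, on the error law and even on $\boldsymbol\beta_0$.

We assume that, with probability tending to one, the minimum is finite and attained. Ties may be broken by any measurable function of $(\mathbf X,\boldsymbol\varepsilon)$. Let $\mathcal F_\epsilon$ be the set of probability laws with mass at least $1-\epsilon$ at zero.

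ASSUMPTION 1. $n/p\to\delta\in(0,1)$, and $\epsilon\in(0,1)$ is fixed.

ASSUMPTION 2. The signal is deterministic. Its empirical distribution converges in the Wasserstein distance $W_2$ to a law $p_{\beta_0}\in\mathcal F_\epsilon$ with finite second moment.

ASSUMPTION 3. The errors are i.i.d. and independent of $\mathbf X$. Their density $p_\varepsilon$ is positive and continuous on an open interval $\mathcal O$, possibly $\mathbb R$, and zero elsewhere.

ASSUMPTION 4. $X_{ij}\sim N(0,1/n)$ independently.

Assumption 3 requires no moments and includes every log-concave density. Below, $Z$ denotes an independent standard normal variable, with density $\phi$ and distribution function $\Phi$. The norm $\|\cdot\|$ is Euclidean for vectors and $L^2$ for random variables.

2.2. *Fixed-point equation.* Recall from [6, 10] that

$$\delta_c(\epsilon)=\min_{\alpha\ge0}\{\epsilon(1+\alpha^2)+(1-\epsilon)E(|Z|-\alpha)_+^2\}. \tag{2.2}$$

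The minimizer $\alpha_c>0$ satisfies

$$\epsilon\alpha_c=(1-\epsilon)E(|Z|-\alpha_c)_+,\qquad \delta_c=\epsilon+2(1-\epsilon)\Phi(-\alpha_c). \tag{2.3}$$

Let $p_\sigma$ be the density of $Y_\sigma=\varepsilon+\sigma Z$, and put

$$\xi_\sigma=-p_\sigma'/p_\sigma,\qquad I(\sigma)=E\xi_\sigma(Y_\sigma)^2,\qquad K(\sigma)=\sigma^2I(\sigma).$$

Differentiating the convolution gives

$$E(Z\mid Y_\sigma)=\sigma\xi_\sigma(Y_\sigma),\qquad 1-K(\sigma)=\min_fE\{Z-f(Y_\sigma)\}^2. \tag{2.4}$$

Define

$$\kappa=\delta_c(\epsilon)/\delta,\qquad \sigma_\star=\inf\{\sigma>0:K(\sigma)\ge\kappa\}, \tag{2.5}$$

with $\inf\emptyset=\infty$. The following facts are essentially known (compare [24]). All propositions are proved in Appendix C.

PROPOSITION 2.1. *Under Assumption 3, $K$ is continuous, $0<K<1$, $K(0+)=0$ and $K(\infty)=1$. Hence $\sigma_\star=\infty$ if $\kappa\ge1$. Otherwise $0<\sigma_\star<\infty$ and $K(\sigma_\star)=\kappa$.*

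2.3. *Main result.* The unfavorable signals have many widely spaced nonzero levels.

THEOREM 2.1. *Suppose Assumptions 1, 3 and 4 hold, and let $0<r<\sigma_\star$. There are $k\in\mathbb N$ and $\mu>0$, depending only on $(\delta,\epsilon,r,p_\varepsilon)$, with the following property. Let the entries of $\boldsymbol\beta_0$ take the values $0,\mu,\ldots,k\mu$ in limiting proportions $1-\epsilon,\epsilon/k,\ldots,\epsilon/k$. Then every sequence of estimators (2.1) satisfies*

$$P\big(\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2\le r^2n\big)\to0.$$

*The conclusion also holds for the penalty $\lambda\|\boldsymbol\beta\|_1$ when $\lambda\in(0,\infty)$ is an arbitrary measurable function of $(\mathbf X,\boldsymbol\varepsilon)$.*

The same signal works for all losses and penalties. The last sentence covers cross-validation and oracle tuning.

## 3. Phase transition and minimax risk.

Define the worst-case MSE of a sequence (2.1) as the infimum of those $x$ for which

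$$P(\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2/p\le x)\to1$$

for every signal sequence satisfying Assumption 2. Let $M_{\rm all}(\delta,\epsilon)$ be its infimum over all sequences (2.1). Theorem 2.1 gives

$$M_{\rm all}(\delta,\epsilon)\ge\delta\sigma_\star^2. \tag{3.1}$$

In particular, $M_{\rm all}=\infty$ on and below the Donoho–Tanner curve.

3.1. *A minimax rank estimator.* Suppose $\delta>\delta_c(\epsilon)$. Let $F_\star$ be the distribution function of $Y_{\sigma_\star}$, and set

$$\psi=\frac{\xi_{\sigma_\star}}{\sqrt{I(\sigma_\star)}},\qquad \psi_{n,i}=n\int_{(i-1)/n}^{i/n}\psi(F_\star^{-1}(u))\,du.$$

With the residuals arranged in increasing order, define

$$\hat{\boldsymbol\beta}_{\rm rank}\in\operatorname*{argmin}_{\boldsymbol\beta}\Big\{\sum_{i=1}^n\psi_{n,i}\,(\mathbf y-\mathbf X\boldsymbol\beta)_{(i)}+\alpha_c\|\boldsymbol\beta\|_1\Big\}. \tag{3.2}$$

If $p_{\sigma_\star}$ is log-concave, the scores are nondecreasing and (3.2) is a linear program.

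THEOREM 3.1. *Suppose Assumptions 1–4 hold, $\delta>\delta_c(\epsilon)$, $E\varepsilon^2<\infty$ and $p_{\sigma_\star}$ is log-concave. For every $\sigma>\sigma_\star$, with probability tending to one, all solutions of (3.2) satisfy $\|\hat{\boldsymbol\beta}_{\rm rank}-\boldsymbol\beta_0\|^2<\sigma^2n$. Consequently,*

$$M_{\rm all}(\delta,\epsilon)=\delta\sigma_\star^2.$$

Convolution preserves log-concavity, so the theorem applies to every log-concave error density. The estimator does not use the signal distribution.

3.2. *Three error distributions.* We now take the three laws considered in [10]. Assumptions 1–4 and $\delta>\delta_c(\epsilon)$ are in force.

PROPOSITION 3.1. *Normal errors. If $\varepsilon\sim N(0,\sigma_0^2)$, then $M_{\rm all}=M_{\rm LASSO}$.*

PROPOSITION 3.2. *Laplace errors. If $\varepsilon$ has a centered Laplace law, then $M_{\rm all}=\delta\sigma_\star^2$ and $\frac12M_{\rm LASSO}\le M_{\rm all}\le M_{\rm LASSO}$.*

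PROPOSITION 3.3. *Gaussian mixture errors. If $\varepsilon$ is a mixture of two centered nondegenerate normal laws, then $M_{\rm all}=\delta\sigma_\star^2$ for all $\delta$ sufficiently close to $\delta_c(\epsilon)$.*

3.3. *Behavior near the boundary.*

PROPOSITION 3.4. *Under Assumption 3, fix $\epsilon$ and let $\delta\downarrow\delta_c(\epsilon)$. Then*

$$(\delta-\delta_c)\,\delta\sigma_\star^2\to\delta_c^2\operatorname{var}(\varepsilon),$$

*where the limit is infinite if $E\varepsilon^2=\infty$. If $p_\varepsilon(x)\ge cx^{-1-a}$ for all large $x$, with $c>0$ and $0<a<2$, then $\delta\sigma_\star^2\ge c'(\delta-\delta_c)^{-2/a}$ near the boundary, for some $c'>0$.*

With finite variance, (3.1) therefore gives $M_{\rm all}\ge(1-o(1))M_{\rm LASSO}$. With Cauchy errors, the risk grows at least as fast as $(\delta-\delta_c)^{-2}$, however strongly the loss discounts outliers.

3.4. *Technical novelties.* An arbitrary loss supplies no optimality equations. The only property of $L_n$ that we use is that equal residual vectors have equal loss.

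Suppose that the estimation error is below $r\sqrt n$ with nonvanishing probability. We construct a transformation of $(\boldsymbol\varepsilon,\mathbf X)$ that preserves its law exactly. After the transformation, the old residual vector can be reproduced with a strictly smaller penalty, and this remains true after a small perturbation of the data. Concentration of measure then gives a contradiction.

Approximate message passing (AMP) serves only to build the transformation. It uses the true errors and support, runs for finitely many steps, and is not required to approach the estimator.

Theorem 3.1 has a separate difficulty. For a general loss it is not clear that large signals are least favorable. We use the bounded subgradients of the rank loss to control all signal distributions at once.

## 4. Discussion.

For log-concave errors, Theorems 2.1 and 3.1 determine exactly how much the minimax risks studied in [10] can be reduced within the class (2.1). Neither a nonconvex loss nor another symmetric convex penalty, such as SLOPE, improves on (3.2).

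When $p_{\sigma_\star}$ is not log-concave, (3.1) remains valid, but we have not proved that it is attained. The lower bound does not cover local minimizers, losses that depend on $\mathbf X$ other than through the residuals, nonconvex penalties, or refitting after selection. The restriction $\delta<1$ allows small changes of the residual vector to be corrected exactly.

## APPENDIX A: PROOF OF THEOREM 2.1

Write $\varepsilon_i=Q(z_i)$, where the $z_i$ are i.i.d. standard normal and $Q:\mathbb R\to\mathcal O$ is an increasing $C^1$ diffeomorphism. A sample point is $\omega=(\mathbf z,\mathbf X)$, and $\mathbf x_i$ is the $i$th row of $\mathbf X$. In scalar expectations, $(z,g)$ is a pair of independent standard normal variables. Let $S_l=\{j:\beta_{0,j}=l\mu\}$. Scalar functions act on vectors coordinatewise.

Since $\delta<1$, there are constants $c_X,C_X>0$ such that, with probability tending to one,

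$$\|\mathbf X\|_{\rm op}\le C_X,\qquad \|\mathbf X^T\boldsymbol\nu\|_1\ge c_X\sqrt n\|\boldsymbol\nu\|\quad\text{for all }\boldsymbol\nu\in\mathbb R^n. \tag{A.1}$$

The second inequality is the random matrix form of Kashin's theorem [13].

A.1. *Auxiliary directions.* For $\alpha>0$, start from the function equal to $h-\alpha$ when $x\ne0$ and to $\operatorname{sign}(h)(|h|-\alpha)_+$ when $x=0$. Truncate its values to $[-R,R]$. Then rescale it by a positive constant to obtain $\eta(h,x)$ with $E\eta(Z,\beta_0)^2=\delta$, where $P(\beta_0\ne0)=\epsilon$. Put

$$b=\delta^{-1}E\{Z\eta(Z,\beta_0)\}=\delta^{-1}E\,\partial_1\eta(Z,\beta_0).$$

At $\alpha=\alpha_c$ and $R=\infty$, (2.2) and (2.3) give $b=\sqrt\kappa$. Also, $-\epsilon\alpha+(1-\epsilon)E(|Z|-\alpha)_+<0$ for $\alpha>\alpha_c$. We may therefore fix $\alpha$ slightly above $\alpha_c$, and then $R$ large, so that $b>0$ and

$$b^2>\sup_{0<\sigma\le r}K(\sigma),\qquad \epsilon E\eta(Z,1)+(1-\epsilon)E|\eta(Z,0)|<0. \tag{A.2}$$

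Given functions $f_t\in C_c^\infty(\mathbb R^2)$ with $Ef_t(z,g)^2=1$, put $d_t=E\partial_2f_t(z,g)$. Start from $a^0_j=-\sqrt{\delta/\epsilon}\,1\{j\notin S_0\}$ and $\mathbf g^0=\mathbf X\mathbf a^0$, and iterate

$$\begin{aligned}\mathbf u^t&=f_t(\mathbf z,\mathbf g^t),&\mathbf h^t&=\mathbf X^T\mathbf u^t-d_t\mathbf a^t,\\ \mathbf a^{t+1}&=\eta(\mathbf h^t,\boldsymbol\beta_0),&\mathbf g^{t+1}&=\mathbf X\mathbf a^{t+1}-b\mathbf u^t.\end{aligned} \tag{A.3}$$

We use state evolution in its matrix-valued form ([12]; see [9] for a version allowing singular covariances).

*Run finitely many AMP recursions on the same $\mathbf X$, with Lipschitz coordinatewise nonlinearities and Onsager coefficients given by the limiting mean derivatives. The nonlinearities may depend on row and column labels that are independent of $\mathbf X$ and have $W_2$-convergent empirical laws. For fixed $t$, the joint empirical law of the row labels and the vectors $\mathbf g^t$ converges in $W_2$, in probability. In the limit the $g$-variables are centered Gaussian and independent of the labels. Their covariances are the limiting inner products of the corresponding $\mathbf a^t$, divided by $n$. The same holds for the column labels and the $\mathbf h^t$, with $\mathbf u^t$ in place of $\mathbf a^t$.*

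Our labels are $z_i$ and variables with finitely many values. In (A.3) all limiting variances equal one. Thus $\|\mathbf a^t\|^2/n\to1$, and the empirical law of $(z_i,g_i^t)$ tends to that of $(z,g)$.

By (A.2), there are $0<c_0\le A$, independent of $k,\mu,t$ and the $f_t$, such that each $\mathbf a^t$ lies with probability tending to one in the convex set

$$\mathcal D=\Big\{\mathbf a:\ \|\mathbf a\|_\infty\le A,\ \ \sum_{j\in S_l}a_j\le-c_0|S_l|\ \ (1\le l\le k),\ \ \sum_{j\notin S_0}a_j+\sum_{j\in S_0}|a_j|\le-c_0p\Big\}.$$

A.2. *Descent for every symmetric penalty.* Let $\mathcal P(\boldsymbol\beta)$ be the convex hull of the signed permutations of $\boldsymbol\beta$. Fix $\zeta=c_0c_X/52$.

LEMMA A.1. *There are $k$, $\mu>2r/\epsilon$ and $c_1,\tau_0>0$ such that the following holds for large $n$. Suppose $\mathbf X$ satisfies (A.1), $\mathbf a\in\mathcal D$, $\|\boldsymbol\beta-\boldsymbol\beta_0\|\le r\sqrt n$, $0<\tau\le\tau_0$ and $\|\mathbf e\|\le13\zeta\tau\sqrt n$. Then*

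$$\mathbf X(\boldsymbol\beta+\tau\mathbf a)+\mathbf e\in(1-c_1\tau)\,\mathbf X\mathcal P(\boldsymbol\beta).$$

PROOF. Put $\tilde{\boldsymbol\beta}=\boldsymbol\beta+\tau\mathbf a$ and require $\tau_0A\le\mu/4$. Call $j$ bad if $|\beta_j-\beta_{0,j}|\ge\mu/4$, and good otherwise. Let $N$ be the number of bad indices plus $\max_{l\ge1}|S_l|$. For large $n$,

$$N/n\le16r^2/\mu^2+2/(k\delta).$$

Choose $k$ and $\mu$ so large that $2AC_X\sqrt{N/n}\le c_0c_X/2$.

For good $j$ we have $|\tilde\beta_j-\beta_{0,j}|<\mu/2$. Hence the magnitudes of the good coordinates are ordered according to their levels, and those outside $S_0$ are positive.

Write $\|\mathbf v\|_{[m]}$ for the sum of the $m$ largest $|v_j|$. Choose $\mathbf s\in\{0,\pm1\}^p$ with $m$ nonzero entries and $\mathbf s^T\tilde{\boldsymbol\beta}=\|\tilde{\boldsymbol\beta}\|_{[m]}$. We claim that

$$\mathbf s^T\mathbf a+c_0m\le2A\min(m,N). \tag{A.4}$$

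The bound $2Am$ is immediate, and it suffices if the support of $\mathbf s$ has no good index. Otherwise, let $l$ be the lowest level containing a good index of that support.

- If $l\ge1$, then $\mathbf s$ differs from the indicator of $\bigcup_{l'>l}S_{l'}$ in at most $N$ places. Each difference changes $\sum_j(s_ja_j+c_0|s_j|)$ by at most $2A$. For the indicator this sum is nonpositive.
- If $l=0$, then $s_j=1$ at every good $j\notin S_0$. The last condition defining $\mathcal D$ gives $\mathbf s^T\mathbf a\le-c_0p+2AN$.

This proves (A.4). Consequently, for every $m$,

$$\|\tilde{\boldsymbol\beta}\|_{[m]}\le\|\boldsymbol\beta\|_{[m]}-\tau c_0m+2\tau A\min(m,N). \tag{A.5}$$

Now let $\mathbf v=\mathbf X^T\boldsymbol\nu$, with decreasingly ordered magnitudes $v_1^*\ge\cdots\ge v_p^*$ and $v_{p+1}^*=0$. The support function of $\mathcal P(\boldsymbol\beta)$ at $\mathbf v$ is

$$H(\mathbf v)=\sum_m(v_m^*-v_{m+1}^*)\|\boldsymbol\beta\|_{[m]}.$$

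Multiply (A.5) by $v_m^*-v_{m+1}^*$ and sum. By the rearrangement inequality and (A.1),

$$\begin{aligned}\boldsymbol\nu^T(\mathbf X\tilde{\boldsymbol\beta}+\mathbf e)&\le H(\mathbf v)-\tau c_0\|\mathbf v\|_1+2\tau A\sqrt N\|\mathbf v\|+\|\mathbf e\|\|\boldsymbol\nu\|\\&\le H(\mathbf v)-\tfrac14\tau c_0c_X\sqrt n\|\boldsymbol\nu\|.\end{aligned}$$

Also $H(\mathbf v)\le C_X(k\mu\sqrt p+r\sqrt n)\|\boldsymbol\nu\|$. The last display is therefore at most $(1-c_1\tau)H(\mathbf v)$ for some constant $c_1>0$. Take $\tau_0<1/c_1$. Since $\boldsymbol\nu$ is arbitrary, the separation theorem proves the lemma. □

A.3. *Two approximation facts.* For $\chi\in C_c^\infty(\mathbb R^2)$, call

$$U=(U_1,U_2)=\frac{(\partial_g\chi,-\partial_z\chi)}{\phi(z)\phi(g)}$$

an admissible field. Its flow preserves the standard Gaussian measure, because $\operatorname{div}\{\phi(z)\phi(g)U\}=0$. Along the flow, $Q(z)-\theta g$ changes at the rate

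$$D_{U,\theta}=Q'(z)U_1-\theta U_2.$$

This function is continuous, compactly supported and uniformly Lipschitz in $g$.

LEMMA A.2. (i) *For $\theta\in\mathbb R$ and $F(z,g)\in L^2$,*

$$\inf_U\|F-D_{U,\theta}\|\le\|E\{F\mid Q(z)-\theta g\}\|.$$

(ii) *For a finite set $\Sigma\subset(0,\infty)$, one can choose $\Lambda\in C_c(\mathbb R)$ to make*

$$\max_{\sigma\in\Sigma}\|E\{\Lambda(z)\mid Y_\sigma\}-\xi_\sigma(Y_\sigma)\|$$

*arbitrarily small, where $Y_\sigma=Q(z)+\sigma Z$.*

PROOF. (i) The functions $D_{U,\theta}$ form a linear space. If $G\in L^2$ is orthogonal to it, then

$$\int G\,(Q'\partial_g\chi+\theta\partial_z\chi)\,dz\,dg=0$$

for all $\chi\in C_c^\infty$, and by approximation for all $\chi\in C_c^1$. Change variables to $e=Q(z)$. The identity says that $(\partial_g+\theta\partial_e)G=0$ in distributions on the convex set $\mathcal O\times\mathbb R$. Thus $G$ is almost everywhere a function of $e-\theta g$. It follows that $F-E\{F\mid Q(z)-\theta g\}$ lies in the closure of the space.

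(ii) Let $\sigma=\min\Sigma$. Suppose $G(Y_\sigma)\in L^2$ is orthogonal to every $E\{\Lambda(z)\mid Y_\sigma\}$. Then $EG(e+\sigma Z)=0$ for almost every $e\in\mathcal O$, and completeness of the normal location family gives $G=0$. These conditional expectations are therefore dense in $L^2(Y_\sigma)$, and can approximate $\xi_\sigma(Y_\sigma)$.

For $\sigma'>\sigma$, realize $Y_{\sigma'}$ by adding independent Gaussian noise to $Y_\sigma$. Then $E\{\xi_\sigma(Y_\sigma)\mid Y_{\sigma'}\}=\xi_{\sigma'}(Y_{\sigma'})$. Conditional expectation is a contraction, so the same $\Lambda$ works for $\sigma'$. □

A.4. *A transformation preserving the law of the data.* The next proof uses a block version of the leave-out idea of [8].

LEMMA A.3. *Fix a finite run of (A.3). For $l=1,2,3$, fix a time $t_l$, a number $\vartheta_l$ and an admissible field $U^l$ supported in $(-R_0,R_0)^2$. There are $\zeta',C>0$ such that, for each sufficiently small $\tau>0$, there are measure-preserving bijections $\mathcal T_n:(\mathbf z,\mathbf X)\mapsto(\mathbf z',\mathbf X')$ with the following properties.*

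(a) *If $|z_i|\ge R_0$, then $z_i'=z_i$. Otherwise $|z_i'|<R_0$.*

(b) $\|\mathbf X'-\mathbf X\|_F\le C\tau$.

(c) *With probability tending to one, every $\mathbf w$ with $\|\mathbf w\|\le r\sqrt n$ and $\max_l|\mathbf w^T\mathbf a^{t_l}/n-\vartheta_l|\le\zeta'$ satisfies*

$$\Big\|(\boldsymbol\varepsilon'-\mathbf X'\mathbf w)-(\boldsymbol\varepsilon-\mathbf X\mathbf w)-\tau\sum_{l=1}^3D_{U^l,\vartheta_l}(\mathbf z,\mathbf g^{t_l})\Big\|\le\zeta\tau\sqrt n.$$

PROOF. Divide the rows into $m\ge2$ deterministic blocks of asymptotically equal size. Constants $C$ below do not depend on $m$, $\tau$ or $n$.

*Step 1: leaving out a block.* For a block $B$, run (A.3) with two changes:

$$u_i^{t,B}=\frac{1\{i\notin B\}}{\sqrt{1-1/m}}f_t(z_i,g_i^{t,B}),\qquad \mathbf h^{t,B}=\mathbf X^T\mathbf u^{t,B}-\sqrt{1-1/m}\,d_t\mathbf a^{t,B}.$$

This is again an AMP recursion with all limiting variances equal to one. By induction, $\mathbf a^{t,B}$ depends only on $(z_i,\mathbf x_i)_{i\notin B}$. Moreover, $g_i^{t,B}=\mathbf x_i^T\mathbf a^{t,B}$ for $i\in B$.

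Apply state evolution jointly to this recursion and (A.3), and let $\Delta_t=\lim\|\mathbf a^t-\mathbf a^{t,B}\|^2/n$. Since $f_t$ and $\eta$ are bounded and Lipschitz, $\Delta_0=0$ and $\Delta_{t+1}\le C(\Delta_t+1/m)$. Hence $\Delta_t\le C/m$ throughout the run.

The limit of $g_i^t-g_i^{t,B}$ has variance $\Delta_t$ and is independent of the label $1\{i\in B\}$. Each block therefore contributes $\Delta_t/m$ to the following limit in probability:

$$\frac1n\sum_B\sum_{i\in B}(g_i^t-\mathbf x_i^T\mathbf a^{t,B})^2\to\Delta_t\le C/m. \tag{A.6}$$

*Step 2: the transformation.* Define a move $(l,B)$ as follows. Compute $\mathbf a^{t_l,B}$ from the current data and rescale it to a vector $\bar{\mathbf a}$ of length $\sqrt n$. If it is zero, do nothing. For each $i\in B$, put $G_i=\mathbf x_i^T\bar{\mathbf a}$, and let $(z_i^+,G_i^+)$ be the image of $(z_i,G_i)$ under the time-$\tau$ flow of $U^l$. Replace

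$$(z_i,\mathbf x_i)\quad\text{by}\quad\big(z_i^+,\ \mathbf x_i+(G_i^+-G_i)\bar{\mathbf a}/n\big).$$

Given the rows outside $B$, the pairs $(z_i,G_i)$ are independent standard Gaussian pairs. They are also independent of the components of the $\mathbf x_i$ orthogonal to $\bar{\mathbf a}$. The move therefore preserves the law of the data. It is invertible because it leaves $\bar{\mathbf a}$ unchanged.

Let $\mathcal T_n$ be the composition of the $3m$ moves in a fixed order. Property (a) holds for each move. Every row is moved at most three times, so all intermediate data $(\tilde{\mathbf z},\tilde{\mathbf X})$ satisfy

$$|\tilde z_i-z_i|\le C\tau,\qquad\|\tilde{\mathbf x}_i-\mathbf x_i\|\le C\tau/\sqrt n. \tag{A.7}$$

This gives (b).

*Step 3: the change of residuals.* The bounds in this step hold with probability tending to one. By (A.1), (A.7) and induction through the Lipschitz recursion, recomputing $\mathbf a^{t,B}$ on intermediate data changes it by at most $C\tau\sqrt n$. Since $\|\mathbf a^{t,B}\|/\sqrt n\to1$, the direction used in move $(l,B)$ is within $C\tau\sqrt n$ of the original $\mathbf a^{t_l,B}$. Thus, for $\mathbf w$ as in (c),

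$$|\mathbf w^T\bar{\mathbf a}/n-\vartheta_l|\le\zeta'+C(m^{-1/2}+\tau).$$

Let $G_i^l$ be the value of $G_i$ when row $i$ undergoes its move of type $l$. The same bounds and (A.6) give

$$\sum_{i=1}^n(G_i^l-g_i^{t_l})^2\le C(m^{-1}+m\tau^2)n.$$

That move changes $Q(z_i)-\mathbf x_i^T\mathbf w$ by

$$Q(z_i^+)-Q(\tilde z_i)-(G_i^+-G_i^l)\frac{\mathbf w^T\bar{\mathbf a}}n=\tau D_{U^l,\vartheta_l}(z_i,G_i^l)+\tau\,O\big(\zeta'+m^{-1/2}+o_\tau(1)\big).$$

Here $o_\tau(1)\to0$ as $\tau\to0$, uniformly in $i$, $m$ and $n$, because $Q'$ is uniformly continuous on $[-R_0,R_0]$. The norm in (c) is consequently at most

$$C\tau\sqrt n\,\{\zeta'+m^{-1/2}+\sqrt m\,\tau+o_\tau(1)\}.$$

Choose $\zeta'$ small and $m$ large, and then take $\tau$ small. □

A.5. *Completion of the proof.* Take $k,\mu$ from Lemma A.1 and write $\mathbf w=\hat{\boldsymbol\beta}-\boldsymbol\beta_0$. Let $\mathcal A_n$ be the event that $\hat{\boldsymbol\beta}$ attains a finite minimum and $\|\mathbf w\|\le r\sqrt n$. Suppose that $P(\mathcal A_n)$ is bounded away from zero along a subsequence.

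*Step 1: choosing the recursion.* We choose the functions $f_t$ and numbers $\theta_t$ inductively. Once $\mathbf a^0,\ldots,\mathbf a^t$ are defined, consider the law of $(\mathbf w^T\mathbf a^s/n)_{s\le t}$ restricted to $\mathcal A_n$. These measures live on a fixed compact set. Pass to a subsequence on which they converge to a nonzero measure, and take $(\theta_0,\ldots,\theta_t)$ in its support.

Earlier choices can be retained, because this compact support projects onto the previous one. Also $|\theta_t|\le r$, since $\|\mathbf a^t\|^2/n\to1$.

If $\theta_0=0$, stop. Otherwise let $\varsigma=\operatorname{sign}(\theta_0)$. Given $\theta_t$ with $\varsigma\theta_t>0$, put $q_t=\varsigma b/\sqrt{I(|\theta_t|)}$. Choose $f_t\in C_c^\infty$ of unit $L^2$ norm such that

$$\|bf_t(z,g)-q_t\,\xi_{|\theta_t|}(Q(z)-\theta_tg)\|\le\zeta. \tag{A.8}$$

This defines $\mathbf a^{t+1}$ and then $\theta_{t+1}$. Stop if $\varsigma\theta_{t+1}\le|q_t|$. If we do not stop, then

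$$\varsigma\theta_{t+1}>\frac{b}{\sqrt{K(|\theta_t|)}}\,|\theta_t|.$$

By (A.2), the multiplier is bounded below by a constant greater than one. Since $|\theta_t|\le r$, we stop at a finite time $t=T$.

*Step 2: a descent direction matched by the flows.* Suppose first that $\theta_0\ne0$. The stopping rule gives

$$\varrho=\frac{q_T-\theta_{T+1}}{\theta_0}\ge0.$$

Put $\mathbf a^*=(\mathbf a^{T+1}+\varrho\mathbf a^0)/(1+\varrho)$. By convexity, $\mathbf a^*\in\mathcal D$ with probability tending to one. For any function $\Lambda$, (A.3) gives the identity

$$(1+\varrho)\mathbf X\mathbf a^*=\{\mathbf g^{T+1}+\theta_{T+1}\Lambda(\mathbf z)\}+\{bf_T(\mathbf z,\mathbf g^T)-q_T\Lambda(\mathbf z)\}+\varrho\{\mathbf g^0+\theta_0\Lambda(\mathbf z)\}.$$

After dividing by $1+\varrho$, write it as $\mathbf X\mathbf a^*=\sum_{l=1}^3F_l(\mathbf z,\mathbf g^{t_l})$, with $(t_1,t_2,t_3)=(T+1,T,0)$. Set $\vartheta_l=\theta_{t_l}$.

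By (2.4),

$$E\{g\mid Q(z)-\theta g\}=-\theta\,\xi_{|\theta|}(Q(z)-\theta g),$$

where the right side means zero if $\theta=0$. Together with (A.8), Lemma A.2(ii) therefore supplies $\Lambda\in C_c$ such that

$$\|E\{F_l\mid Q(z)-\vartheta_lg\}\|\le2\zeta,\qquad l=1,2,3.$$

If $\theta_0=0$, the same conclusions hold with $\mathbf a^*=\mathbf a^0$, $F_1=g$, $F_2=F_3=0$ and all $t_l=\vartheta_l=0$.

Lemma A.2(i) now gives admissible fields with $\|F_l-D_{U^l,\vartheta_l}\|\le3\zeta$. These differences are continuous and grow at most linearly. By state evolution, with probability tending to one,

$$\Big\|\mathbf X\mathbf a^*-\sum_lD_{U^l,\vartheta_l}(\mathbf z,\mathbf g^{t_l})\Big\|\le10\zeta\sqrt n.$$

Apply Lemma A.3. Fix $\tau\le\tau_0$ small enough for that lemma and for the bound $\|(\mathbf X'-\mathbf X)\mathbf a^*\|\le\zeta\sqrt n$.

Because the $\theta_t$ were chosen in the support of the limiting measure, the overlap condition in Lemma A.3(c) holds on a part of $\mathcal A_n$ with probability bounded away from zero. We thus obtain events $\mathcal A_n'\subset\mathcal A_n$, with $P(\mathcal A_n')\ge\pi_0>0$, on which (A.1) holds, $\mathbf a^*\in\mathcal D$, and

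$$\|\boldsymbol\varepsilon'-\mathbf X'(\mathbf w+\tau\mathbf a^*)-(\boldsymbol\varepsilon-\mathbf X\mathbf w)\|\le12\zeta\tau\sqrt n. \tag{A.9}$$

*Step 3: returning to $\mathcal A_n'$.* Condition on the indices $i$ with $|z_i|\ge R_0$ and on their values. By Lemma A.3(a), $\mathcal T_n$ preserves almost every such conditional law. Fix one that is preserved and gives $\mathcal A_n'$ probability at least $\pi_0$.

Let $V(\omega)$ be the minimum in (2.1). Let $\mathcal A_-$ and $\mathcal A_+$ be the parts of $\mathcal A_n'$ on which $V$ is, respectively, at most and at least its conditional median on $\mathcal A_n'$. Both $\mathcal T_n\mathcal A_-$ and $\mathcal A_+$ have conditional probability at least $\pi_0/2$.

The free coordinates of $(\mathbf z,\sqrt n\mathbf X)$ are independent standard normal variables, some restricted to an interval. By the Brascamp–Lieb inequality [4], every 1-Lipschitz function of them has variance at most one. Applying this to the distance from $\mathcal A_+$ shows that the two sets are at distance at most $2/\pi_0$.

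Hence there are $\omega\in\mathcal A_-$ and $\omega''\in\mathcal A_+$ such that, with $\omega'=\mathcal T_n\omega$,

$$\|\boldsymbol\varepsilon''-\boldsymbol\varepsilon'\|+\sqrt n\|\mathbf X''-\mathbf X'\|_F=O(1).$$

Here we used that $Q$ is Lipschitz on $[-R_0,R_0]$.

Evaluate $\hat{\boldsymbol\beta}$, $\mathbf w$ and $\mathbf a^*$ at $\omega$. For large $n$, (A.9) gives

$$\mathbf y''-\mathbf X''(\hat{\boldsymbol\beta}+\tau\mathbf a^*)=\mathbf y-\mathbf X\hat{\boldsymbol\beta}+\mathbf e,\qquad\|\mathbf e\|\le13\zeta\tau\sqrt n.$$

Lemma A.1, applied to $\mathbf X''$, produces $\boldsymbol\beta''$ with

$$\mathbf y''-\mathbf X''\boldsymbol\beta''=\mathbf y-\mathbf X\hat{\boldsymbol\beta},\qquad\boldsymbol\beta''\in(1-c_1\tau)\mathcal P(\hat{\boldsymbol\beta}). \tag{A.10}$$

Since $\mu>2r/\epsilon$, the quantity $\|\hat{\boldsymbol\beta}\|_1/p$ lies in a fixed compact subinterval of $(0,\infty)$ on $\mathcal A_n$. In particular, $0<J_n(\hat{\boldsymbol\beta})<\infty$. Convexity and symmetry give $J_n(\boldsymbol\beta'')\le(1-c_1\tau)J_n(\hat{\boldsymbol\beta})$. The two residual vectors in (A.10) have the same loss, so $V(\omega'')<V(\omega)$. This contradicts the definition of $\mathcal A_\pm$.

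*Step 4: random tuning.* For the last assertion, Steps 1 and 2 are unchanged. Cover the range of $\|\hat{\boldsymbol\beta}\|_1/p$ by finitely many intervals whose endpoint ratios are less than $(1-c_1\tau)^{-1}$. Restrict $\mathcal A_n'$ to the most probable interval, and repeat Step 3 with $V=L_n(\mathbf y-\mathbf X\hat{\boldsymbol\beta})$.

At $\omega''$, the vector $\boldsymbol\beta''$ then has no larger loss than $\hat{\boldsymbol\beta}(\omega'')$ and strictly smaller $l_1$ norm. This contradicts optimality for every $\lambda>0$. □

## APPENDIX B: PROOF OF THEOREM 3.1

Write $Y=\varepsilon+\sigma_\star Z$, and work in $L^2(Y)$ with inner product $\langle\cdot,\cdot\rangle$. We have $E\psi=0$, $\|\psi\|=1$ and $E(Z\mid Y)=\sqrt\kappa\,\psi(Y)$.

*Step 1: the loss.* Let $\mathcal C$ be the closed convex hull of the elements of $L^2(Y)$ with the same law as $\psi$. The space is nonatomic, so the rearrangement inequality identifies the support function of $\mathcal C$ as

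$$\mathcal L(v)=\int_0^1\psi(F_\star^{-1}(u))F_v^{-1}(u)\,du,$$

where $F_v^{-1}$ is the quantile function of $v$. Since $E\psi=0$, we have $\mathcal L\ge0$ and hence $0\in\mathcal C$. Every element of $\mathcal C$ has norm at most one.

For $\gamma>0$, let $\nu_\gamma$ be the projection of $Y/\gamma$ onto $\mathcal C$. Put

$$v_\gamma=Y-\gamma\nu_\gamma,\qquad s=\|\nu_\gamma\|,\qquad x=\langle\nu_\gamma,\psi\rangle\le s\le1.$$

The projection inequality gives $\mathcal L(v_\gamma)=\langle\nu_\gamma,v_\gamma\rangle$.

Let $\gamma_\star=\sigma_\star\sqrt\kappa$. The function $v_\star=Y-\gamma_\star\psi=E(\varepsilon\mid Y)$ is nondecreasing, since its derivative is $\operatorname{var}(\varepsilon\mid Y)/\sigma_\star^2$. By log-concavity, $\psi$ is also nondecreasing. Thus $\mathcal L(v_\star)=\langle\psi,v_\star\rangle$. Adding the two resulting optimality inequalities gives

$$0\le\langle\nu_\gamma-\psi,v_\gamma-v_\star\rangle=(\gamma+\gamma_\star)x-\gamma s^2-\gamma_\star\le(1-x)(\gamma x-\gamma_\star).$$

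Consequently,

$$s\ge x\ge\min(1,\gamma_\star/\gamma). \tag{B.1}$$

*Step 2: the penalty.* Let $H\sim N(0,1)$ be independent of $\beta_0\sim p_{\beta_0}$. For $c>0$, define

$$W=W(\beta_0,H)=\operatorname*{argmin}_w\{cw^2/2-sHw+\alpha_c|\beta_0+w|\}.$$

Thus $\beta_0+W$ is the soft thresholding of $\beta_0+sH/c$ at level $\alpha_c/c$.

Pointwise, $|W|$ is nonincreasing in $c$ and at most $(s|H|+\alpha_c)/c$. When $\beta_0=0$, it equals $(s|H|-\alpha_c)_+/c$. Hence there is a unique $c$, continuous in $s>0$, with

$$EW^2=\delta\sigma_\star^2.$$

Use this $c$, and put $t=E(HW)/\delta>0$. We claim that $\gamma$ can be chosen so that

$$\gamma s=t. \tag{B.2}$$

For $\gamma\le\gamma_\star$, (B.1) gives $s=1$. Then $t$ is constant, so $\gamma s<t$ for small $\gamma$.

As $\gamma\to\infty$, we have $s\le\|Y\|/\gamma\to0$, while $\gamma s\ge\gamma_\star$. Since $W=0$ whenever $\beta_0=0$ and $|H|\le\alpha_c/s$, Cauchy–Schwarz gives

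$$t\le\frac{\sigma_\star}{\sqrt\delta}\big\{\epsilon+E(H^2;|H|>\alpha_c/s)\big\}^{1/2}\to\sigma_\star\sqrt{\epsilon/\delta}<\gamma_\star.$$

Continuity proves the claim. Fix a solution of (B.2).

We next show that

$$c\sigma_\star<\sqrt\kappa\,x. \tag{B.3}$$

Suppose $\gamma\ge\gamma_\star$. Gaussian integration by parts turns (B.2) into $\gamma c=P(\beta_0+W\ne0)/\delta$. Since $s\le1$ and $\beta_0$ is finite, (2.3) gives $P(\beta_0+W\ne0)<\delta_c$. Therefore

$$c\sigma_\star<\kappa\sigma_\star/\gamma=\sqrt\kappa\,\gamma_\star/\gamma\le\sqrt\kappa\,x.$$

Suppose instead $\gamma<\gamma_\star$, so that $x=s=1$. At unit noise, the risk of soft thresholding at $\alpha_c$ is $E(|Z|-\alpha_c)_+^2$ at mean zero. It increases strictly with the absolute mean, toward the limit $1+\alpha_c^2$. By (2.2), $c^2\delta\sigma_\star^2=E(cW)^2<\delta_c$. This proves (B.3) in both cases.

*Step 3: Gaussian comparison.* Let $\mathcal C_n$ be the convex hull of the permutations of $(\psi_{n,i})_{i\le n}$. Its support function is the loss $L_n$ in (3.2), and its elements have norm at most $\sqrt n$. We need two consequences of $W_2$ convergence of empirical laws, for an i.i.d. sample $\mathbf Y$ of $Y$:

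$$L_n(v(\mathbf Y))/n\to\mathcal L(v)\quad(v\in L^2),\qquad\operatorname{dist}(\nu(\mathbf Y),\mathcal C_n)=o_P(\sqrt n)\quad(\nu\in\mathcal C). \tag{B.4}$$

The first holds because $\mathcal L$ is continuous in $W_2$. The second follows by sorting when $\nu$ has the law of $\psi$. It extends to convex combinations and then to their $L^2$ limits.

Let $O(\mathbf w)$ be the objective in (3.2) at $\boldsymbol\beta_0+\mathbf w$. For independent standard normal vectors $\mathbf g\in\mathbb R^n$ and $\mathbf h\in\mathbb R^p$, define

$$\tilde O(\mathbf w)=\max_{\boldsymbol\nu\in\mathcal C_n}\Big\{\boldsymbol\nu^T\Big(\boldsymbol\varepsilon+\frac{\|\mathbf w\|}{\sqrt n}\mathbf g\Big)-\frac{\|\boldsymbol\nu\|}{\sqrt n}\mathbf h^T\mathbf w\Big\}+\alpha_c\|\boldsymbol\beta_0+\mathbf w\|_1.$$

The convex Gaussian min-max theorem [20], applied conditionally on $\boldsymbol\varepsilon$, states that for compact $S$ and real $u$,

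$$P(\min_SO<u)\le2P(\min_S\tilde O\le u).$$

If $S$ is also convex, then $P(\min_SO>u)\le2P(\min_S\tilde O\ge u)$.

Put $\mathbf Y=\boldsymbol\varepsilon+\sigma_\star\mathbf g$ and $w_j^\circ=W(\beta_{0,j},h_j)$. Then $\|\mathbf w^\circ\|^2/n\to\sigma_\star^2$ and $\mathbf h^T\mathbf w^\circ/n\to t$ in probability. Set

$$m_\star=\langle\nu_\gamma,Y\rangle-st+\alpha_cE|\beta_0+W|/\delta.$$

By (B.2), $\|\gamma\nu_\gamma(\mathbf Y)\|/\sqrt n\to t$. Cauchy–Schwarz and (B.4) give

$$\tilde O(\mathbf w^\circ)\le L_n(v_\gamma(\mathbf Y))+\alpha_c\|\boldsymbol\beta_0+\mathbf w^\circ\|_1+o_P(n)=nm_\star+o_P(n). \tag{B.5}$$

Now let $\|\mathbf w\|=\sigma\sqrt n$ with $\sigma>\sigma_\star$. The convex function $q(\mathbf w)=-s\mathbf h^T\mathbf w+\alpha_c\|\boldsymbol\beta_0+\mathbf w\|_1$ has subgradient $-c\mathbf w^\circ$ at $\mathbf w^\circ$. Hence

$$q(\mathbf w)\ge q(\mathbf w^\circ)-c\|\mathbf w^\circ\|(\|\mathbf w\|-\|\mathbf w^\circ\|).$$

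In the maximum defining $\tilde O$, insert the point of $\mathcal C_n$ nearest to $\nu_\gamma(\mathbf Y)$. Since $E\{\nu_\gamma(Y)Z\}=\sqrt\kappa\,x$, we obtain, uniformly on this sphere,

$$\tilde O(\mathbf w)/n\ge m_\star+(\sigma-\sigma_\star)(\sqrt\kappa\,x-c\sigma_\star)-o_P(1). \tag{B.6}$$

By (B.3), (B.5), (B.6) and the comparison theorem, with probability tending to one the minimum of $O$ on the sphere strictly exceeds its minimum on the enclosed ball. Since $O$ is convex, all its global minimizers lie inside the sphere. Combining this with (3.1) completes the proof. □

## APPENDIX C: PROOFS OF THE PROPOSITIONS

PROOF OF PROPOSITION 2.1. The joint density $p_\varepsilon(y-\sigma z)\phi(z)$ of $(Y_\sigma,Z)$ is continuous in $L^1$ as a function of $\sigma\ge0$. Let $Z_R$ be $Z$ truncated to $[-R,R]$. Then

$$\|E(Z_R\mid Y_\sigma)\|^2=\sup_{|f|\le R}E\{2Z_Rf(Y_\sigma)-f(Y_\sigma)^2\}$$

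is continuous in $\sigma$ and vanishes at zero. As $R\to\infty$, it converges uniformly to $K$.

We have $K>0$ because $p_\sigma$ is not constant. We have $K<1$ because a pair with a joint density cannot satisfy $Z=f(Y_\sigma)$. Finally, $Y_\sigma/\sigma\to Z$ as $\sigma\to\infty$. Using truncations of $Y_\sigma/\sigma$ in (2.4) gives $K(\infty)=1$. □

PROOF OF PROPOSITIONS 3.1–3.3. For normal errors, $K(\sigma)=\sigma^2/(\sigma_0^2+\sigma^2)$. Solving $K(\sigma_\star)=\kappa$ and applying Theorem 3.1 gives (1.2).

A Laplace law of variance $\sigma_0^2$ is log-concave and has Fisher information $2/\sigma_0^2$. Stam's inequality [16] and the Cramér–Rao inequality give

$$\sigma_0^2/2+\sigma^2\le1/I(\sigma)\le\sigma_0^2+\sigma^2.$$

Substituting $\sigma_\star^2=\kappa/I(\sigma_\star)$ proves Proposition 3.2.

For the mixture, let $P_1\ge P_2$ be the inverse variances of the two components of $Y_\sigma$, and put $d=P_1-P_2$. As $\sigma\to\infty$, $P_2\sim\sigma^{-2}$ and $d=O(\sigma^{-4})$. For $\sigma\ge1$, the posterior probability $q(y)$ of the first component is at most $Ce^{-dy^2/2}$. Therefore

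$$\xi_\sigma'(y)=P_2+dq-d^2y^2q(1-q)\ge P_2-Cd>0$$

for large $\sigma$. Proposition 2.1 shows that $\sigma_\star\to\infty$ as $\delta\downarrow\delta_c$, so Theorem 3.1 applies near the boundary. □

PROOF OF PROPOSITION 3.4. By (2.4),

$$m(\sigma):=\min_fE\{\varepsilon-f(Y_\sigma)\}^2=\sigma^2\{1-K(\sigma)\}.$$

Thus $(\delta-\delta_c)\delta\sigma_\star^2=\delta^2m(\sigma_\star)$, and it suffices to show that $m(\sigma)\to\operatorname{var}(\varepsilon)$ as $\sigma\to\infty$.

Clearly $m(\sigma)\le\operatorname{var}(\varepsilon)$. Conditionally on $|\varepsilon|\le R$, the pair $(\varepsilon,Y_\sigma/\sigma)$ converges in total variation to an independent pair. Hence

$$\liminf_{\sigma\to\infty}m(\sigma)\ge P(|\varepsilon|\le R)\operatorname{var}(\varepsilon\mid|\varepsilon|\le R).$$

Letting $R\to\infty$ proves the first assertion.

Under the tail condition, for large $\sigma$ the density of $\varepsilon/\sigma$ on $[1,2]$ is at least a positive constant times $\sigma^{-a}$. For an independent variable $U$ uniform on $[1,2]$, we have $\min_fE\{Z-f(U+Z)\}^2>0$. Restricting the expectation in (2.4) to $\varepsilon/\sigma\in[1,2]$ therefore gives $1-K(\sigma)\ge c''\sigma^{-a}$ for some $c''>0$. Taking $\sigma=\sigma_\star$ proves the second assertion. □
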